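# A Short Proof of the Regret Bound for the Multi-armed Bandit Problem with Lock-up Periods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the stochastic bandit problem in which the arm can be changed only at the start of a lock-up period. Komiyama, Sato and Nakagawa proved that UCB, converted to this setting, has regret $O(\log T+L_{max})$, where $T$ is the horizon and $L_{max}$ is the length of the longest period. We give a shorter proof. It examines one decision per arm and applies Hoeffding's inequality once, to a difference of two sample means. It needs neither a sum over periods nor the usual split into three cases. The resulting bound is also stronger: the factor $(1+\pi^2/3)L_{max}$ becomes $L_{max}+1$, and this coefficient of $L_{max}$ cannot be lowered.

**Keywords:** Multi-armed bandits, Lock-up periods, Upper confidence bounds

## 1. Introduction

In a multi-armed bandit problem, a forecaster repeatedly chooses among $K$ arms with unknown reward distributions and sees only the reward of the chosen arm. The UCB algorithm (Auer et al., 2002) adds an exploration bonus to each sample mean and plays the arm with the largest total. Its regret is logarithmic in the number of rounds.

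That guarantee assumes that the choice can be revised after every reward, which is often impossible.

**Example 1 (Production runs)** A plant compares several machine settings and measures the quality of every item. The setting can be changed only between production runs, whose sizes are fixed by customers' orders. One wrong choice therefore affects a whole run.

Komiyama et al. (2013) modeled such restrictions by lock-up periods. Their main theorem (Theorem 3 there) states that the converted algorithm UCB′ satisfies

$$\mathbb{E}[\mathbf{R}]\le\sum_{i\ne i^*}\left\{\frac{8\log T}{\Delta_i}+L_{max}\Delta_i\left(1+\frac{\pi^2}{3}\right)\right\},\tag{1}$$

where $\mathbf{R}$ is the regret and $\Delta_i$ is the gap between arm $i$ and a best arm $i^*$. Their proof bounds the probability of a mistake in each period and adds up the costs. We look only at the last period in which arm $i$ is selected, and bound the joint distribution of two pull counts at that moment.

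**Structure of this paper:** Section 2 fixes the model and reviews related works. The remaining parts are as follows.

(1) Section 3 states the regret bounds, which imply (1), and sketches the argument.

(2) Section 4 compares the argument with earlier ones and shows that the coefficient of $L_{max}$ is sharp.

Section 5 concludes. The complete proof is in the Appendix.

## 2. Bandit problem with lock-up periods

Arm $i\in\{1,\dots,K\}$ has a reward distribution $\nu_i$ on $[0,1]$ with mean $\mu_i$. Fix an arm $i^*$ of largest mean and put $\Delta_i=\mu_{i^*}-\mu_i$. The rounds $1,\dots,T$ are split into consecutive periods of lengths $L_1,\dots,L_N$, and $L_{max}=\max_n L_n$. At the start of a period the forecaster selects an arm, which is then pulled in every round of that period. Each pull yields a fresh sample from the distribution of that arm.

Let $T_i(t)$ be the number of pulls of arm $i$ in the first $t$ rounds. The regret is

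$$\mathbf{R}=\sum_{i:\Delta_i>0}\Delta_i\,T_i(T).\tag{2}$$

### 2.1. Pull-wise notation

We draw all rewards in advance. Let $X_{i,k}\sim\nu_i$ be independent over all $i$ and $k$, and let the $k$-th pull of arm $i$ return $X_{i,k}$. This standard construction leaves the law of the game unchanged (Lattimore and Szepesvári, 2020, Section 4.6). The sample mean

$$\hat X_{i,u}=\frac1u\sum_{k=1}^u X_{i,k}$$

is then defined for every $u\ge1$, whether or not arm $i$ is pulled $u$ times.

### 2.2. Related Works

The proof of Komiyama et al. (2013) extends that of Auer et al. (2002). For the problem without lock-ups, Bubeck and Cesa-Bianchi (2012, Theorem 2.1) give a leaner form of the same argument. It carries over to lock-up periods and is the simplest earlier route to (1) that we know. We use it as the benchmark in Section 4.

There are also short proofs built on a single event on which all confidence intervals hold (Slivkins, 2019; Krishnamurthy, 2025). They use a bonus tuned to the horizon, so that this event fails with probability $O(1/T)$. They do not give (1), because the bonus of UCB′ depends on the current round, and an early failure does not become less likely as $T$ grows.

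Each device in our proof has a precedent.

- The last pull of an arm is examined by Slivkins (2019) and Khamaru and Zhang (2024) for horizon-tuned bonuses. Joulani et al. (2013) use it to obtain an additive penalty for delayed feedback.
- Audibert et al. (2009) bound the current round from below by a sum of two pull counts.
- Kalvit and Zeevi (2020, Appendix E) apply Hoeffding's inequality directly to the comparison of two UCB indices, for two arms with equal means. This is the closest precedent for our probability estimate.

Our contribution is to combine these devices so that the case analysis and the sum over time both disappear.

## 3. Regret of the converted algorithms

The following family is due to Komiyama et al. (2013).

**Definition 1 (Array-UCB′)** *Fix nonnegative numbers $a(1),\dots,a(T)$. In a period that starts after $t$ completed rounds, Array-UCB′ selects an arm $i$ maximizing the index*

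$$\hat X_{i,T_i(t)}+\sqrt{\frac{a(t)}{T_i(t)}}.$$

*An arm that has not been pulled has index $+\infty$, and ties are broken arbitrarily. The choice $a(t)=2\log t$ gives UCB′, and a constant $a(t)=a$ gives UCB-E′.*

**Theorem 2 (Regret upper bound of UCB′)** *For every list of lock-up periods, UCB′ satisfies*

$$\mathbb{E}[\mathbf{R}]\le\sum_{i:\Delta_i>0}\left\{\frac{8\log T}{\Delta_i}+\Delta_i(L_{max}+1)\right\}.\tag{3}$$

Since $L_{max}+1\le 2L_{max}<(1+\pi^2/3)L_{max}$, Theorem 2 implies (1).

**Proof sketch:** Let $U$ and $V$ be the numbers of pulls of $i$ and $i^*$ before the last period in which $i$ is selected. There are two observations.

(1) Arm $i$ is pulled at most $U+L_{max}$ times in total.

(2) For $u>8\log T/\Delta_i^2$, the event $(U,V)=(u,v)$ forces a deviation of $\hat X_{i,u}-\hat X_{i^*,v}$ whose probability is at most $(u+v)^{-4}$.

As $\sum_{u,v\ge1}u(u+v)^{-4}<1$, the theorem follows. The Appendix gives the details.

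The same proof strengthens the cumulative regret bound for UCB-E′ (Komiyama et al., 2013, Theorem 6).

**Theorem 3 (Regret upper bound of UCB-E′)** *For every list of lock-up periods, UCB-E′ with $a\ge2\log T$ satisfies*

$$\mathbb{E}[\mathbf{R}]\le\sum_{i:\Delta_i>0}\left\{\frac{4a}{\Delta_i}+\Delta_i(L_{max}+1)\right\}.\tag{4}$$

## 4. Discussions

### 4.1. Comparison with earlier proofs

The original proof and the benchmark share one plan. They write $T_i(T)$ as a sum over periods and separate the periods that start before the count reaches a threshold. They show that selecting $i$ requires one of three things: $i^*$ is underestimated, $i$ is overestimated, or $i$ has too few samples. They then bound the two estimation errors separately, taking union bounds over the pull counts. Finally they sum over time, charging $L_{max}$ for each error.

| | Komiyama et al. | Bubeck and Cesa-Bianchi, adapted to lock-ups | This paper |
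|---|---|---|---|
| Decisions examined per arm | all | all | one |
| Case split on a selection | three cases | three cases | none |
| Families of deviation events | two | two | one |
| Summation | over periods and two counts | over time and one count, twice | over two counts, once |
| Error sum multiplied by $L_{max}$ | yes | yes | no |

These steps are not moved into a cited result. The only probabilistic tool is still Hoeffding's inequality. Unlike the earlier proofs, we use the independence of the rewards of different arms, which the model provides (Section 2.1).

### 4.2. The cost of large periods

**Remark 4 (The coefficient of $L_{max}$ is sharp)** Fix arms that are not all optimal, and take $K$ periods of length $L$. UCB′ selects each arm once, so its regret is exactly $L\sum_i\Delta_i$. Since $\log T=\log(KL)=o(L)$ as $L\to\infty$, the term $L_{max}$ in (3) cannot be replaced by $cL_{max}$ for any constant $c<1$.

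**Remark 5 (Random periods)** The period lengths enter the proof only through the pathwise inequality $T_i(T)\le U+L_{max}$. For fixed $T$, Theorems 2 and 3 therefore hold with $\mathbb{E}[L_{max}]$ in place of $L_{max}$ when the periods are random. This includes periods chosen by an adversary who sees all the rewards $X_{i,k}$ in advance.

## 5. Conclusion and future works

We derived the regret bound of UCB under lock-up periods from one index comparison per arm, and obtained the sharp coefficient of $L_{max}$ along the way. We treated only cumulative regret, and not the separate simple-regret bound of Komiyama et al. (2013). It would be interesting to find an equally short argument for the converted KL-UCB, whose bonus also depends on the sample mean.

## Appendix: Proofs

### Hoeffding's inequality

Let $Y$ be a sum of independent random variables taking values in intervals of lengths $c_1,\dots,c_m$. Hoeffding (1963, Theorem 2) proved that, for $x>0$,

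$$\mathbb{P}\left[Y-\mathbb{E}Y\ge\sqrt{x\textstyle\sum_j c_j^2}\right]\le e^{-2x}.\tag{5}$$

### Proofs of Theorem 2 and Theorem 3

By (2), both theorems follow from the next one, with $a_{max}=2\log T$ and $a_{max}=a$ respectively.

**Theorem 6** *Suppose that $2\log t\le a(t)\le a_{max}$ for $1\le t\le T$. Under Array-UCB′, every arm $i$ with $\Delta_i>0$ satisfies*

$$\mathbb{E}[T_i(T)]\le\frac{4a_{max}}{\Delta_i^2}+L_{max}+1.$$

**Proof** Let $U$ and $V$ be the numbers of pulls of $i$ and $i^*$ before the last period in which $i$ is selected, with $U=V=0$ if there is no such period. Then $T_i(T)\le U+L_{max}$, so it suffices to show that $\mathbb{E}[U]\le l+1$, where $l=4a_{max}/\Delta_i^2$.

Fix integers $u>l$ and $v\ge0$, and suppose that $(U,V)=(u,v)$. The period in question starts after some number $t\ge u+v$ of rounds. At that moment the index of $i$ is finite and at least that of $i^*$. Hence $v\ge1$ and

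$$\begin{aligned}
\hat X_{i,u}-\hat X_{i^*,v}+\Delta_i
&\ge\sqrt{\frac{a(t)}{v}}-\sqrt{\frac{a(t)}{u}}+\Delta_i &&\text{(arm $i$ is selected)}\\
&\ge\sqrt{\frac{a(t)}{v}}+\sqrt{\frac{a(t)}{u}} &&\text{(as $u>l\ge 4a(t)/\Delta_i^2$)}\\
&\ge\sqrt{2\log(u+v)\left(\frac1u+\frac1v\right)} &&\text{(as $a(t)\ge2\log(u+v)$).}
\end{aligned}$$

The two ends of this chain do not involve the random time $t$. For fixed $u$ and $v$, the difference $\hat X_{i,u}-\hat X_{i^*,v}$ has mean $-\Delta_i$ and is a sum of $u+v$ independent terms with $\sum_jc_j^2=1/u+1/v$. So (5) with $x=2\log(u+v)$ gives

$$\mathbb{P}[U=u,\ V=v]\le(u+v)^{-4}.$$

There are fewer than $m$ pairs of positive integers with $u+v=m$, and each has $u<m$. Therefore

$$\mathbb{E}[U]\le l+\sum_{u>l}\sum_{v\ge1}\frac{u}{(u+v)^4}\le l+\sum_{m\ge2}\frac1{m^2}<l+1.\qquad\blacksquare$$
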